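# PAC Statistical Model Checking of Mean Payoff without Observing the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probably approximately correct (PAC) statistical model checking of mean payoff in an unknown Markov decision process (MDP) assumes that the state is fully observed. We drop this assumption. The system may have infinitely many hidden states, each showing one of $n$ observations. We require instead that its memory fades: what happened more than $j$ steps ago changes the next-step probabilities by a factor of at most $e^{\varphi_j}$. For $\varphi_j$ of order $j^{-\alpha}$, we determine how the number of simulation steps grows with $n$. Without nondeterminism it is polynomial for $\alpha\ge1$, although the mixing time may be exponential, and it is $\exp(\Theta(n^{1-\alpha}))$ for $1/2<\alpha<1$. With nondeterminism it is $\exp(\Theta(n^{1/\alpha}))$ for $\alpha>1$ and $\exp(\exp(\Theta(n^{1-\alpha})))$ for $1/2<\alpha<1$, and it becomes polynomial when memory fades geometrically. For $\alpha<1/2$ no PAC algorithm exists in general. The main tool is a robustness theorem for mean payoff whose constant depends on the number of observations instead of the number of states.

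## 1 Introduction

*Markov decision processes* (MDP) describe systems that combine random behaviour with choice, and *mean payoff* measures their performance in the long run. When such a system can be simulated but not inspected, *statistical model checking* (SMC) aims at an estimate that is *probably approximately correct* (PAC), that is, within $\varepsilon$ of the value with probability $1-\delta$. Agarwal, Guha, Křetínský and Pazhamalai [1] showed that a lower bound $p_{\min}$ on the transition probabilities suffices for this.

Their blackbox is transparent in one respect, which they point out in a footnote: the current state is known completely. Real systems have caches, wear, adaptive timeouts and other variables that no interface shows. The observed process is then not Markovian, and mean payoff is very sensitive to this. With $n$ observed states, a hidden influence of order $1/n$ on the transition probabilities can change the value by a constant. Some restriction on the hidden part is unavoidable, since the mean payoff of a partially observable MDP (POMDP) cannot be approximated even when the model is given [22].

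In this paper, we determine *how much hidden memory PAC SMC can tolerate, and at what cost*. Memory is measured by a sequence $\varphi$. Once the last $j$ steps are known, everything earlier changes the probability of the next observation by a factor of at most $e^{\varphi_j}$. The discrete-time setting of [1] is $\varphi=0$. Table 1 shows the results.

| Memory $\varphi_j$ | Markov chains with hidden state | MDP with hidden state |
|---|---|---|
| geometric | polynomial | polynomial |
| $j^{-\alpha}$, $\alpha>1$ | polynomial | $\exp(\Theta(n^{1/\alpha}))$ |
| $j^{-1}$ | polynomial | $\exp(n^{\Theta(1)})$ |
| $j^{-\alpha}$, $1/2<\alpha<1$ | $\exp(\Theta(n^{1-\alpha}))$ | $\exp(\exp(\Theta(n^{1-\alpha})))$ |
| $j^{-\alpha}$, $\alpha<1/2$ | impossible | impossible |

*Table 1. Worst-case number of simulation steps for $n$ observations. The parameters $p_{\min}\le1/4$, $\varepsilon\le1/10$, $\delta\le1/3$ and the number of actions of the MDP (at least 3) are fixed. The last row holds for suitable constants.*

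The difficulty is that two time scales interact. The hidden part is forgotten gradually, while the observations may need exponentially many steps to mix, or may split into several end components. The error made by ignoring the distant past therefore has an exponentially long time to accumulate. The known robustness theorems [8, 25] prevent such accumulation, but they pay a factor equal to the number of states, which here is infinite.

*Our contribution* is the following.

- We prove a robustness theorem that pays for observations only, and derive a PAC algorithm for MDP with hidden state (Sec. 4).
- We show that a Markov chain with hidden state has almost the same mean payoff as an $n$-state chain that describes it at a moderate time lag. We learn this chain by importance splitting (Sec. 5), a technique that [1] suggests as future work.
- We prove the matching lower bounds of Table 1 (Sec. 6).

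#### Related work

SMC based on $p_{\min}$ was developed for Markov chains in [12], for reachability in MDP in [5], and for mean payoff in MDP in [1]. Its statistics were sharpened in [20, 23]. Polynomial sample bounds in the presence of exponentially rare events appear in [10]. All these works observe the state.

Finite windows of observations are a standard approximation of POMDP under filter stability [19], and they can be learnt [18]. Bounds of this kind grow with the effective horizon. For mean payoff in a *known* model, approximation is decidable under a Doeblin condition [9], which forces the value to be independent of the initial state. Revealing POMDP are treated in [4]. We allow several end components and never see the state.

Processes with fading memory are the *chains with complete connections* of [13]. Their Markov approximations were analysed in [7] under a positivity assumption on the transitions. The exponent $1/2$ is the known threshold for uniqueness of their stationary measure [6, 17]. We use the likelihood-ratio idea of [17], and our impossibility result is a short consequence of [6]. To our knowledge, the other rows of Table 1 are new.

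Chains at a time lag are known in molecular simulation as Markov state models; see [3] for a recent discussion of their bias. Our estimator is the weighted ensemble method [15], whose variance is analysed through a martingale in [2]. Splitting was brought to SMC in [16].

## 2 Preliminaries

Two distributions $\mu,\mu'$ are *$\eta$-close* if $e^{-\eta}\mu'(t)\le\mu(t)\le e^{\eta}\mu'(t)$ for all $t$.

**Definition 1 (MDP with hidden state).** An *MDP with hidden state* $\mathcal M$ consists of

- a countable set $X$ of states, with an initial state $x_{\mathsf{init}}$;
- a finite set $S$ of observations and a map $\mathsf{obs}:X\to S$;
- a finite nonempty set $\mathsf{Av}(s)$ of actions and a reward $r(s)\in[0,1]$ for each $s\in S$;
- a distribution $\mathbb T(x,a)$ on $X$ for each $x\in X$ and $a\in\mathsf{Av}(\mathsf{obs}(x))$.

We assume that all observations are reachable, and write $n=|S|$ and $A=\max_s|\mathsf{Av}(s)|$. If $A=1$, we speak of a *Markov chain with hidden state*.

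A *word of length $j$* is a sequence $w=s_0a_0s_1\cdots s_j$. We write $\mathbb T_x(\cdot\mid w,a)$ for the law of the next observation when the system started in $x$, has produced $w$, and $a$ is played.

*Mean payoff.* Strategies choose actions based on the word produced so far. With $S_i$ the observation at time $i$, the value is
$$v(\mathcal M)=\sup_\sigma\ \liminf_{T\to\infty}\ \mathbb E^\sigma\Big[\frac1T\sum_{i<T}r(S_i)\Big].$$
We write $\bar v(\mathcal M)$ for the same quantity with $\limsup$.

**Definition 2 (Fading memory).** Let $\varphi_0\ge\varphi_1\ge\dots$ be positive reals. $\mathcal M$ has *memory $\varphi$* if $\mathbb T_x(\cdot\mid w,a)$ and $\mathbb T_{x'}(\cdot\mid w,a)$ are $\varphi_j$-close whenever $w$ has length $j$ and can be produced from both $x$ and $x'$.

A *belief* is a distribution $b$ on states with a common observation. Since $\mathbb T_b(\cdot\mid w,a)$ is a mixture of the laws $\mathbb T_x(\cdot\mid w,a)$, the condition extends to beliefs. Hence two histories with a common suffix of length $j$ give $\varphi_j$-close laws for the next observation.

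We call $\varphi$ *geometric* if $\varphi_j=\kappa\rho^j$ with $\rho<1$, and a *power law* if $\varphi_j=\kappa(j+1)^{-\alpha}$. A finite POMDP has geometric memory if, for each action, states with equal observations have equal sets of successors; this is Birkhoff's contraction theorem. Power laws arise when the log-odds of the next observation depend on a weighted sum over the past, with weights of order $j^{-\alpha-1}$.

*End components.* By the case $j=0$, the set $\mathsf{Post}(s,a)$ of possible next observations does not depend on the hidden state. These sets form the *observation graph*, and from now on words are paths in it. An *end component* is a nonempty set of pairs $(s,a)$ that is closed under $\mathsf{Post}$ and strongly connected. A pair, or a step using it, is *inner* if it belongs to a maximal end component (MEC), and *outer* otherwise.

**Definition 3 (Blackbox).** An algorithm initially holds a *snapshot* of $x_{\mathsf{init}}$. In one *simulation step*, it picks a snapshot of some $x$ and an action $a$, and receives a snapshot of a fresh sample from $\mathbb T(x,a)$. Snapshots can be reused. They reveal only their observation, its reward and its actions. The algorithm knows $\varphi$ and a lower bound $p=p_{\min}\le1/2$ on the positive probabilities of next observations. It does not know $n$.

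Snapshots correspond to the ability in [1] to sample a successor of a given state. With restarts alone, even a fully observed chain can require exponentially many steps before any reward is seen.

*Conventions.* Throughout, $\varepsilon,\delta\in(0,1)$. The letter $C$ denotes constants that depend only on $\varphi$ and may change from line to line. They can be read off from the proofs. We put
$$\Phi(m)=\sum_{j<m}\varphi_j,\qquad \nu=\lceil n\ln(1/p)\rceil,\qquad H=\frac np\,e^{\Phi(\nu)}\ge2 .$$
For a power law, $H$ is polynomial in $n$ and $1/p$ if $\alpha\ge1$. If $\alpha<1$ and $p$ is fixed, then $H=\exp(\Theta(n^{1-\alpha}))$. For $\alpha>1/2$ we put $\theta=(\min(\alpha,3/4)-1/2)/2$.

We use two classical facts.

**Fact 1.** *Consider two Markov chains on the same $n$ states, with $\eta$-close rows and the same rewards in $[0,1]$. Suppose that after each step they stop with probability $\beta>0$ and pay the current reward. Then their expected payments from any state differ by at most $2n\eta$, and so do their mean payoffs.*

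Indeed, absorption probabilities are ratios of homogeneous polynomials of degree $n$ with nonnegative coefficients [14, Ch. 6, §3]. They thus change by a factor of at most $e^{2n\eta}$. Mean payoff is the limit $\beta\to0$.

**Fact 2 ([21]).** *In a finite turn-based stochastic game with mean payoff, both players have positional strategies that are optimal against all randomized history-dependent strategies. The value is the same for $\liminf$ and $\limsup$. This includes finite MDP.*

## 3 Overview of Our Approach

We first describe the obvious attempt and its drawbacks, and then the ideas that remove them.

### 3.1 Naïve solution

One can treat the last $k$ steps as the state, learn the resulting finite MDP, and solve it. Its transition probabilities are wrong by a factor of at most $e^{\varphi_k}$.

The classical robustness theorem bounds the resulting error by $\varphi_k$ times the number of windows, up to a constant. The first drawback is *(D1: too many states)* that there can be $n(A/p)^k$ windows, so the bound typically grows with $k$. One may multiply $\varphi_k$ by a mixing time instead, but *(D2: slow mixing)* this time can be exponential in $n$. Finally, *(D3: enumeration)* under a power law $k$ is at least a power of $n$, so listing all windows takes superpolynomial time.

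### 3.2 Improved solution

Along an optimal play, the values $V_0,V_1,\dots$ of the visited states form a martingale. The sensitivity of the value to relative perturbations is bounded by its total variation $\sum_i\mathbb E|V_{i+1}-V_i|$.

For each observation $s$, let $c(s)$ be the least value of a state showing $s$. A state attaining $c(s)$ can imitate the strategy of any other state showing $s$, and it cannot gain by doing so. Hence, if the martingale moves appreciably after a visit to $s$, it also drops appreciably *below* $c(s)$. For a bounded martingale, the drops below a fixed level have bounded expected sum. We thus pay once per observation, which removes (D1) and (D2).

With nondeterminism, (D3) is inherent, because a strategy can type a long password. Without nondeterminism we avoid windows altogether. We fix one snapshot per observation, its *anchor*, and *reset* the hidden state to the current anchor with a small probability $\gamma$ per step. Seen at the resets, the system is an $n$-state Markov chain. We show that one additional reset has a small *relative* effect on every entry of this chain, including the exponentially small ones. Integrating over $\gamma$ bounds the effect of all resets.

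## 4 Algorithm for MDP with Hidden State

*Exploration.* The procedure $\mathsf{EXPLORE}$ starts with $x_{\mathsf{init}}$ as the anchor of its observation. For the $i$-th pair $(s,a)$ that it discovers, it draws $\lceil p^{-1}\ln(4i^2/(p\delta))\rceil$ successors of the anchor $x_s$. The first snapshot showing a new observation becomes the anchor of that observation. A pair has at most $1/p$ successors, so some edge is missed with probability at most $\sum_i\delta/(4i^2)\le\delta/2$. Our algorithms abort if they later meet an unknown edge.

*Window MDP.* A *$k$-window MDP* $W$ has the words of length at most $k$ as states, and starts in $\mathsf{obs}(x_{\mathsf{init}})$. A state has the reward and the actions of its last observation. Under action $a$, state $y$ draws an observation $t$ from a distribution $W(\cdot\mid y,a)$ and moves to $yat$, truncated to its last $k$ steps. The *anchored* window MDP is given by
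$$W_0(\cdot\mid y,a)=\mathbb T_{x_s}(\cdot\mid y,a),\qquad s\text{ the first observation of }y.$$
Let $\mathcal W$ be the set of $k$-window MDP whose distributions are all $\varphi_k$-close to those of $W_0$.

**Theorem 1 (Robustness).** *Let $\mathcal M$ have memory $\varphi$, let $k\ge1$, and let $W\in\mathcal W$.*

1. *If $\sum_j\varphi_j<\infty$, then $|v(\mathcal M)-v(W)|\le Cn\varphi_k$.*
2. *If $\varphi$ is a power law with $\alpha>1/2$, then $|v(\mathcal M)-v(W)|\le H^Ck^{-\theta}$.*

*The same bounds hold for $\bar v(\mathcal M)$. In particular, $\bar v(\mathcal M)=v(\mathcal M)$ in both cases.*

The first bound does not involve $p$, the number of actions, the number of hidden states, or a mixing time.

> **Algorithm 1. Mean payoff of an MDP with hidden state**
>
> 1. Run $\mathsf{EXPLORE}$. Take the least $k\ge1$ for which a bound of Theorem 1 is at most $\varepsilon$.
> 2. Put $\xi=\min(\varphi_k,1)/4$, $Z=2n(A/p)^{k+1}$ and $N=\lceil3\xi^{-2}p^{-k-1}\ln(4Z/\delta)\rceil$.
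> 3. For each word $y$ of length at most $k$ and each action $a$ available at its end, make $N$ runs from the anchor of its first observation, playing the actions of $y$ and then $a$. Let $\#(y,a,t)$ count the runs that produce $yat$.
> 4. Let $W(t\mid y,a)$ be proportional to $\#(y,a,t)$. Return $v(W)$, computed by linear programming.

*Statistical guarantees.*

**Theorem 2.** *Let $\varphi$ be geometric or a power law with $\alpha>1/2$. Algorithm 1 is $(\varepsilon,\delta)$-PAC and uses at most $n(A/p)^{Ck}\ln(2n/\delta)$ simulation steps, where*
$$k\le\begin{cases}C\ln(2n/\varepsilon)&\text{for geometric }\varphi,\\ C(n/\varepsilon)^{1/\alpha}&\text{for }\alpha>1,\\ (H/\varepsilon)^C&\text{for }\alpha>1/2.\end{cases}$$

Both theorems are proved in Appendix B.

## 5 Algorithm for Markov Chains with Hidden State

In this section $A=1$, and $\varphi$ is a power law with $\alpha>1/2$. This also covers geometric memory.

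*The lagged chain.* For $0<\gamma\le1/2$, let $G$ be independent of the system, with $\mathbb P(G=j)=\gamma(1-\gamma)^{j-1}$ for $j\ge1$. Define a Markov chain on $S$, started in $\mathsf{obs}(x_{\mathsf{init}})$, by
$$\Pi_\gamma(s,t)=\mathbb P_{x_s}(S_G=t).$$
Its positive entries are at least $q=\gamma(p/2)^n$.

**Theorem 3 (Lag).** $|v(\Pi_\gamma)-v(\mathcal M)|\le H^C\gamma^\theta$.

For $\alpha\ge1$, trajectories of polynomial length therefore determine the mean payoff up to $\varepsilon$. To apply Fact 1, we must estimate exponentially small entries with small relative error. We do this by giving every observation the same number of simulations, whatever its probability. No importance function is needed.

> **Algorithm 2. Mean payoff of a Markov chain with hidden state**
>
> 1. Run $\mathsf{EXPLORE}$. Take the largest $\gamma\in\{1/2,1/4,\dots\}$ for which the bound of Theorem 3 is at most $\varepsilon/2$. Put $\xi=\varepsilon/(20n)$ and $T=\lceil\gamma^{-1}\ln(1/(\xi q))\rceil$, and take $N$ from Lemma 1.
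> 2. For each $s$, start with a population consisting of $x_s$ with weight 1. For $j=1,\dots,T$, replace the population as follows.
>    - For each observation of total weight $w>0$, do the following $N$ times independently. Pick one of its snapshots with probability proportional to weight, simulate one step, and give the successor weight $w/N$.
>    - Let $w_j(t)$ be the new total weight of observation $t$.
>
>    Estimate $\Pi_\gamma(s,t)$ by $\sum_{j=1}^T\gamma(1-\gamma)^{j-1}w_j(t)$.
> 3. Repeat step 2 independently $\lceil8\ln(2n^2/\delta)\rceil$ times. Take entrywise medians, normalize the rows, and return the mean payoff of the resulting chain.

*Statistical guarantees.*

**Lemma 1.** *For an explicit $N\le(H/\varepsilon)^C$, each estimate in step 2 has relative error at most $2\xi$ with probability at least $3/4$.*

**Theorem 4.** *Algorithm 2 is $(\varepsilon,\delta)$-PAC and uses at most $(H/\varepsilon)^C\ln(2/\delta)$ simulation steps. For $\alpha\ge1$, this is polynomial in $n$, $1/p$, $1/\varepsilon$ and $\ln(1/\delta)$.*

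The proofs appear in Appendix C.

## 6 Lower Bounds

**Theorem 5.** *Let $\varphi$ be a power law with $\alpha>0$. Let $p\le1/4$, $\varepsilon\le1/10$, $\delta\le1/3$, and let $n$ be large enough in terms of $\varphi$. On systems with at most $n$ observations, the worst-case expected number of steps of any $(\varepsilon,\delta)$-PAC algorithm is at least*

1. *$\exp(\Omega(n^{1-\alpha}))$ for Markov chains with hidden state, if $\alpha<1$;*
2. *$\exp(\Omega((n/\varepsilon)^{1/\alpha}))$ for MDP with hidden state and $A\le3$;*
3. *$\exp(\exp(\Omega(n^{1-\alpha})))$ for MDP with hidden state and $A\le2$, if $\alpha<1$.*

The threshold $\alpha=1$ has a simple source. Memory can favour each step of a rare path of length $n$ by about $\varphi_n$. This multiplies the probability of the path by $\exp(\Theta(n^{1-\alpha}))$. In part 3, we use this factor as a threat that forces the strategy to maintain an exponentially large counter. The counter then amplifies the effect of an exponentially long password. Checking a counter through competing rare events is an idea from [11].

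**Theorem 6.** *For every $0<\alpha<1/2$ there are $\kappa,p,n,\varepsilon$ such that, for every $\delta<1/2$, no algorithm is $(\varepsilon,\delta)$-PAC on the Markov chains with hidden state that have these parameters.*

The proofs appear in Appendix D. Theorems 2, 4, 5 and 6 together give Table 1.

## 7 Conclusion

PAC SMC of mean payoff does not need to observe the state, provided the hidden part is forgotten fast enough. Among power laws, the problem becomes solvable above the exponent $1/2$, and for Markov chains it is polynomial exactly from the exponent $1$ on. With nondeterminism, no power law gives a polynomial bound, but geometric memory does.

The case $\alpha=1/2$ remains open, as does the precise exponent for MDP at $\alpha=1$. We have not treated continuous time. We have neither optimized the degrees of the polynomials nor evaluated the algorithms experimentally.

# Appendix

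## A Two Martingale Lemmas

For $\sum_j\varphi_j^2<\infty$ and an integer $L$, put
$$\Psi(L)=\sum_{j\ge L}\varphi_j^2,\qquad K(L)=\exp\Big(\Phi(L)+\tfrac12\Psi(L)+\sqrt{2L\Psi(L)}\Big).$$

**Lemma 2.** *Let $\mathbb P,\mathbb P'$ be laws of a sequence of finite-valued random variables. Suppose that, given any values of the first $j$ variables, the two laws of the next one are $\varphi_j$-close. Let $\Lambda_j$ be the likelihood ratio $d\mathbb P'/d\mathbb P$ of the first $j$ variables.*

- *(a) $\Lambda$ is a $\mathbb P$-martingale with $e^{-\varphi_j}\le\Lambda_{j+1}/\Lambda_j\le e^{\varphi_j}$.*
- *(b) The laws of the first $j$ variables have total variation distance at most $\frac12\sqrt{\Psi(0)}$.*
- *(c) For $L\ge1$, we have $\mathbb P'(\Lambda_j>K(L))\le e^{-L}$. Hence every $[0,1]$-valued function $g$ of the first $j$ variables satisfies $\mathbb E'g\le K(L)\,\mathbb Eg+e^{-L}$. The same holds with the two laws exchanged.*

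*Proof.* Part (a) is immediate. The variable $\ell_i=\ln(\Lambda_{i+1}/\Lambda_i)$ lies in $[-\varphi_i,\varphi_i]$, and $\mathbb E'[e^{-\ell_i}\mid\text{past}]=1$. Hoeffding's lemma gives $\mathbb E'[\ell_i\mid\text{past}]\le\varphi_i^2/2$. So the relative entropy is at most $\Psi(0)/2$, and Pinsker's inequality gives (b).

For (c), the terms $\ell_i$ with $i<L$ sum to at most $\Phi(L)$. By the Azuma–Hoeffding inequality, the sum of the others exceeds $\Psi(L)/2+\sqrt{2L\Psi(L)}$ with $\mathbb P'$-probability at most $e^{-L}$. ∎

Let $\varphi$ be a power law with $\alpha>1/2$. Then $\Psi(L)\le CL^{1-2\alpha}$ and $\Phi(L)\ge\kappa\max(1,L^{1-\alpha})$, so $\ln K(L)\le C\Phi(L)$. Moreover, $\Phi$ is subadditive and $\Phi(m)\le2\kappa\sqrt m$. For $y\ge2$ and $L\le C(\nu+\ln y)$, this gives $\ln K(L)\le C\Phi(\nu)+C\sqrt{\ln y}$. Therefore
$$L\le C(\nu+\ln y)\quad\Longrightarrow\quad L^2K(L)^2\le H^Cy^\theta. \tag{1}$$
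This remains true if $K$ is formed from $3\varphi$.

The next lemma is a form of the entropy bound on the variation of a martingale; compare [24].

**Lemma 3.** *Let $g\in[0,1]$ be a random variable of mean $\mu>0$. Let $N_i$ be its conditional expectation given the first $i$ terms of a sequence of finite-valued variables. For any set $I$ of $J$ indices and any $L\ge1$,*
$$\sum_{i\in I}\mathbb E|N_i-N_{i-1}|\le\mu\sqrt{2J\ln(1/\mu)}\le\sqrt{2JL}\,(\mu+e^{-L}).$$

*Proof.* Let $\mathbb P^g=g\mathbb P/\mu$. Let $d_i$ be the $\ell_1$-distance between the conditional laws of the $i$-th variable under $\mathbb P^g$ and $\mathbb P$. Bayes' rule gives $\mathbb E|N_i-N_{i-1}|=\mathbb E[N_{i-1}d_i]=\mu\,\mathbb E^gd_i$. By Pinsker's inequality and the chain rule, $\sum_i\mathbb E^gd_i^2\le2\ln(1/\mu)$. Cauchy–Schwarz gives the first bound. The second is clear for $\mu\ge e^{-L}$. Otherwise it holds because $\mu\sqrt{\ln(1/\mu)}$ increases on $(0,e^{-1}]$. ∎

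## B Proofs of Section 4

### Proof of Theorem 1

Replacing $r$ by $(1+r)/2$, we may assume $r\ge1/2$.

In $W_0$, two states with a common suffix of length $j\le k$ have $\varphi_j$-close distributions. In any $W\in\mathcal W$ they have $3\varphi_j$-close distributions, since $\varphi_k\le\varphi_j$. All members of $\mathcal W$ have the same supports, and their positive probabilities are at least $\tilde p=pe^{-\varphi_0}$. The set $\mathcal W$ is convex.

**Step 1: Reduction to window MDP.** Consider the following game on windows. In state $y$, the maximizer picks an action $a$. The opponent then picks a vertex of the polytope of distributions that are $\varphi_k$-close to $W_0(\cdot\mid y,a)$.

After any history of $\mathcal M$ with window $y$, the law of the next observation lies in this polytope. For histories shorter than $k$, this is because $x_{\mathsf{init}}$ is an anchor. So a randomized history-dependent opponent can reproduce $\mathcal M$. On the other hand, a positional opponent defines a member of $\mathcal W$. We apply Fact 2 to this game, and to the MDP in which the maximizer also picks the vertex. This gives
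$$\inf_{W\in\mathcal W}v(W)\le v(\mathcal M)\le\bar v(\mathcal M)\le\sup_{W\in\mathcal W}v(W).$$
It remains to bound $|v(W)-v(W')|$ for $W,W'\in\mathcal W$.

**Step 2: A stay-augmented MDP.** We adapt the $\mathsf{stay}$ action used in [1]. Let $m\ge1$ be least with $9\Psi(m)\le1$, and put
$$d=(n+m)\tilde p^{-(n+m)},\qquad\beta=\frac{\min(\varphi_k,1)}{2(k+2d)}.$$
For $W\in\mathcal W$, define an MDP $W^\beta$ with two phases.

- Phase 1 behaves like $W$. Any inner action may also be played together with $\mathsf{stay}$, in which case its successor is in phase 2.
- Phase 2 allows only inner actions. After each of its steps, the play stops with probability $\beta$ and pays the reward of the current observation.

A play that never stops pays 0. Let $u$ be the optimal expected payment, and let $u_{\mathsf{init}}$ be its value at the initial state in phase 1. Some positional strategy is optimal from all states. Since $u\ge1/2$ everywhere, it can reach a stop from every state, and so it stops in finite expected time. We claim that
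$$|u_{\mathsf{init}}-v(W)|\le\varphi_k. \tag{2}$$

Fix a MEC $Q$. Let $u^+_Q$ and $u^-_Q$ be the maximum and minimum of $u$ over the phase-2 states whose last observation is in $Q$, and let $\omega=u_Q^+-u_Q^-$. From a state attaining the maximum, some inner word $w$ of length $m$ leads to a state $y^*$ with $u(y^*)\ge u_Q^+-\beta m$.

From a state attaining the minimum, repeatedly try to walk inside $Q$ to the start of $w$ and then to produce $w$. This takes expected time at most $d$, and so loses at most $\beta d$ through stopping. The state $y$ reached either equals $y^*$ or shares the suffix $w$ with it.

From $y$, imitate the optimal strategy of $y^*$ for $k$ steps. By Lemma 2(b), applied to the sequence $3\varphi_{m+j}$, the two laws of these steps have total variation distance at most $1/2$. After $k$ steps the state depends only on these steps. Hence $u(y)\ge u(y^*)-\beta k-\omega/2$. Altogether $\omega\le\beta(m+d+k)+\omega/2$, and so $\omega\le\varphi_k$.

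Now consider a recurrent class of a positional strategy in $W$. It projects to an end component, so it uses only inner actions of one MEC $Q$. In phase 2, every inner action satisfies
$$u(y)\ge\mathbb E[\beta\,r(\text{next state})+(1-\beta)\,u(\text{next state})],$$
with equality for optimal actions. Average this over the stationary distribution of the class. We find that its mean payoff is at most $u_Q^+$, and at least $u_Q^-$ if its actions are optimal for phase 2.

In $W^\beta$, follow an optimal positional strategy of $W$ until a recurrent class is reached, then play $\mathsf{stay}$ and continue optimally. This shows $u_{\mathsf{init}}\ge v(W)-\varphi_k$. In $W$, follow the optimal strategy of $W^\beta$ and ignore the stops. This shows $v(W)\ge u_{\mathsf{init}}-\varphi_k$, and proves (2).

**Step 3: Sensitivity is variation.** Under an optimal positional strategy of $W^\beta$, let $V_i$ be the value of the state at time $i$, and let $V_i$ be the payment once the play has stopped. This is a martingale in $[0,1]$. Its variation
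$$D=\sum_{i\ge0}\mathbb E|V_{i+1}-V_i|$$
is finite. Let $D^*$ be the supremum of $D$ over all $W\in\mathcal W$ and all such strategies.

Consider the segment $(1-\lambda)W+\lambda W'$. The payments of positional strategies that stop almost surely are rational functions of $\lambda$. So $[0,1]$ splits into finitely many intervals, on each of which one strategy is optimal from all states.

Let $P$ be the transition matrix of this strategy and $\dot P$ its derivative in $\lambda$. Differentiating $u=Pu$ shows that the derivative of $u_{\mathsf{init}}$ is the expected sum of $\dot Pu$ along the play. The rows of $\dot P$ sum to zero, and $|\dot P|\le(e^{2\varphi_k}-1)P$ entrywise. Hence the derivative has absolute value at most $(e^{2\varphi_k}-1)D^*$. With (2), we obtain
$$|v(W)-v(W')|\le C\varphi_k(1+D^*). \tag{3}$$

**Step 4: Two inequalities.** The *label* of an unstopped state consists of its last observation and its phase. There are at most $2n$ labels. Let $c(\ell)$ be the least value of a state with label $\ell$, and let $\ell_t$ be the label at time $t$.

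First, let $\tau\ge1$ and let $t_1,t_2,\dots$ be stopping times with $t_{i+1}\ge t_i+\tau$. We count only those that occur before the play stops. Then
$$\mathbb E\sum_i\big(c(\ell_{t_i})-V_{t_i+\tau}\big)^+\le2n. \tag{4}$$
Indeed, for each $\ell$ the process $(c(\ell)-V_t)^+$ is a submartingale in $[0,1]$, and it vanishes whenever $\ell_t=\ell$. Its increments over the intervals $[t_i,t_i+\tau]$ with $\ell_{t_i}=\ell$ have expected sum at most 1.

Second, start the optimal play in any unstopped state $y$. Let $c$ be the least value for the label of $y$, attained at a state $z$. From $z$, imitate the play from $y$, and call the resulting law $\mathbb P'$. Lemma 2 applies with $3\varphi$. After the same $k$ steps, the two plays are in the same state or have stopped with the same payment. Imitation cannot earn more than $u(z)=c$, so
$$\mathbb E'[V_j-c]=\mathbb E[\Lambda_j(V_j-c)]\le0\qquad\text{for all }j\ge k. \tag{5}$$

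**Step 5: Summable memory.** Put $K=\exp(3\sum_j\varphi_j)$ and $\psi_j=e^{3\varphi_j}-1$. Choose $\tau\ge1$ with $\sum_{j\ge\tau}\psi_j\le1/(4K^2)$. These quantities depend only on $\varphi$.

For the play from $y$, write $d_j=\mathbb E|V_{j+1}-V_j|$. We have $1/K\le\Lambda_j\le K$. As $\Lambda$ and $V$ are martingales,
$$\mathbb E[\Lambda_{j+1}V_{j+1}]-\mathbb E[\Lambda_jV_j]=\mathbb E[(\Lambda_{j+1}-\Lambda_j)(V_{j+1}-V_j)]\ge-K\psi_jd_j.$$
With (5), this gives $\mathbb E[\Lambda_\tau(V_\tau-c)]\le K\sum_{j\ge\tau}\psi_jd_j$. Separating positive and negative parts,
$$\mathbb E(V_\tau-c)^+\le K^2\,\mathbb E(c-V_\tau)^++K^2\sum_{j\ge\tau}\psi_jd_j.$$
Since $V_0\ge c$, we also have
$$d_0=2\,\mathbb E(V_1-V_0)^+\le2\,\mathbb E(V_1-c)^+\le2\,\mathbb E(V_\tau-c)^+.$$

We apply these two bounds at every time of the original play, and sum. Using (4) for each residue class modulo $\tau$, we get $D\le4K^2\tau n+D/2$. Hence $D^*\le8K^2\tau n$, and (3) proves part 1.

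**Step 6: Power laws.** We first bound the number of times at which $V$ can move.

Under any strategy, the expected number of outer steps is at most $N_0=n\tilde p^{-n}$. To see this, collapse each MEC of the observation graph to one node and keep only the outer actions. The result has no end component. So its nodes can be numbered in such a way that every action has a successor with a smaller number. After any history, with probability at least $\tilde p^n$ all further outer steps decrease the number, and then there are fewer than $n$ of them. The bound follows.

Call a time *idle* if the play has stopped, or if all of the following hold:

- the play is in phase 1;
- the window consists of $k$ inner steps;
- an inner action is played without $\mathsf{stay}$.

Within one MEC, the phase-1 states with such windows can reach each other almost surely, so they have equal values. Thus $V$ does not move at idle times. The expected number of other times is at most
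$$B=1/\beta+(k+1)(N_0+1).$$
Put $L=\lceil\ln B\rceil$, so that $L\le C(\nu+\ln2k)$. Let $K=K(L)$ be formed from $3\varphi$.

Consider again the play from $y$. By (5), $\mathbb E'(V_k-c)^+\le\mathbb E'(c-V_k)^+$. Using Lemma 2(c) in both directions, we get
$$\mathbb E(V_k-c)^+\le K^2\,\mathbb E(c-V_k)^++2Ke^{-L}.$$
We apply Lemma 3 to $(V_k-c)^+$ and to $(c-V_k)^+$, omitting either if it vanishes. This gives
$$\sum_{j<k}\mathbb E|V_{j+1}-V_j|\le\sqrt{2kL}\,\big(2K^2\,\mathbb E(c-V_k)^++4Ke^{-L}\big).$$

In the original play, let $t_1$ be the first non-idle time, and let $t_{i+1}$ be the first non-idle time from $t_i+k$ on. The blocks $[t_i,t_i+k)$ cover all moves of $V$, and their expected number is at most $B\le e^L$. Summing over the blocks and using (4),
$$D^*\le\sqrt{2kL}\,(4nK^2+4K).$$
Finally, $\varphi_k\sqrt k\le\kappa k^{-2\theta}$. So (3), together with (1) for $y=2k$, proves part 2.

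In both cases, letting $k\to\infty$ gives $\bar v(\mathcal M)=v(\mathcal M)$. ∎

### Proof of Theorem 2

Suppose that $\mathsf{EXPLORE}$ succeeds, and condition on the anchors. There are at most $Z$ words $yat$, and each is produced with probability at least $p^{k+1}$. By the multiplicative Chernoff bound, with probability at least $1-\delta/2$ all counts are within a factor $1\pm\xi$ of their means. These factors lie in $[e^{-\varphi_k/2},e^{\varphi_k/2}]$. So $W\in\mathcal W$, and Theorem 1 applies.

The bounds on $k$ follow from Theorem 1. Step 3 uses at most $Z(k+1)N$ simulation steps, and $1/\xi\le2^{Ck}$. Adding the cost of $\mathsf{EXPLORE}$ gives the stated bound. ∎

## C Proofs of Section 5

For a given $\gamma$, put
$$L=\lceil2\ln(1/(q\gamma^2))\rceil+4,\qquad K=K(L),\qquad J=\lceil L/\gamma\rceil.$$
Then $L\le C(\nu+\ln(1/\gamma))$ and $(L+2)e^{-L}/\gamma^2\le q$.

Fix a target observation $t$ and write $f(b)=\mathbb P_b(S_G=t)$. On the beliefs with a given observation, $f$ is either identically zero or at least $q$. We apply Lemma 2(c) to the events $S_j=t$ and average over $j$. For beliefs $b,b'$ with the same observation, this gives
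$$f(b')\le2Kf(b). \tag{6}$$

**Lemma 4 (One reset).** *Start in $x_s$, and let $b_j$ be the belief given $S_1,\dots,S_j$. Then*
$$\sum_{j\ge1}(1-\gamma)^j\,\mathbb E\big|f(x_{S_j})-f(b_j)\big|\le H^C\gamma^{\theta-1}\,\Pi_\gamma(s,t).$$

*Proof.* If $\Pi_\gamma(s,t)=0$, all terms vanish. So assume $\Pi_\gamma(s,t)\ge q$.

Reveal in turn $S_1$, whether $G=1$, $S_2$, whether $G=2$, and so on. For a start in $b$, let $\Delta_i$ be the change in the conditional probability of $\{S_G=t\}$ when $S_i$ is revealed. Put $d_i(b)=\mathbb E_b|\Delta_i|$. Note that $|\Delta_i|\le\mathbf 1\{G\ge i\}$.

Let $\Lambda_i$ be the likelihood ratio of $S_1,\dots,S_i$ for a start in $b'$ against a start in $b$. Since $\mathbb E_b[\Lambda_i;G>i]=(1-\gamma)^i\to0$, we have $\mathbb E_b[\Lambda_i;S_G=t]\to f(b')$. Therefore
$$f(b')-f(b)=\sum_{i\ge1}\mathbb E_b[\Lambda_i-\Lambda_{i-1};\,S_G=t]=\sum_{i\ge1}\mathbb E_b[(\Lambda_i-\Lambda_{i-1})\Delta_i].$$
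By Lemma 2(a), $|\Lambda_i-\Lambda_{i-1}|\le C\varphi_{i-1}\Lambda_{i-1}$. By Lemma 2(c) and the independence of $G$,
$$\mathbb E_b[\Lambda_{i-1}|\Delta_i|]\le Kd_i(b)+e^{-L}(1-\gamma)^{i-1}.$$
Thus
$$|f(b')-f(b)|\le CK\sum_{i\ge1}\varphi_{i-1}d_i(b)+Ce^{-L}/\gamma.$$

Take $b=b_j$ and $b'=x_{S_j}$. As $G$ is memoryless, $(1-\gamma)^j\,\mathbb E\,d_i(b_j)=d_{j+i}(x_s)$. So the sum in the lemma is at most
$$CK\sum_{i\ge1}\Phi(i)\,d_i(x_s)+Cq.$$
By the first bound of Lemma 3, the terms with $i\le J$ sum to at most $\Phi(J)\sqrt{2JL}\;\Pi_\gamma(s,t)$. The remaining terms sum to at most
$$\varphi_0\sum_{i>J}i(1-\gamma)^{i-1}\le\varphi_0(L+2)e^{-L}/\gamma^2\le\varphi_0q.$$
Since $\Phi(J)\sqrt J\le CJ^{1-2\theta}$, the total is at most $CKL^2\gamma^{2\theta-1}\Pi_\gamma(s,t)$. Now apply (1) with $y=1/\gamma$. ∎

### Proof of Theorem 3

Fix $0<\beta<\gamma_0\le1/2$. For $\gamma\in[\beta,\gamma_0]$, run the system from $x_{\mathsf{init}}$. After each step, independently stop with probability $\beta$, reset to the current anchor with probability $\gamma-\beta$, and otherwise continue. Let $F(\gamma)$ be the expected reward at the stop.

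Given a stop after $m$ steps, the expected reward is a polynomial in $\gamma$ whose derivative is bounded by $2m$. So $F$ is continuously differentiable. Looking only at resets and at the stop, we see that $F(\gamma)$ is the expected payment of $\Pi_\gamma$ with stopping probability $\beta/\gamma$.

For $F(\gamma+h)$, regard the additional probability $h$ as producing *extra* resets, and look only at the other resets and the stop. Then $F(\gamma+h)$ is the expected payment of a chain $\Pi_{\gamma,h}$ with the *same* stopping probability $\beta/\gamma$. This chain has the same support as $\Pi_\gamma$, and is differentiable in $h$ for the same reason as $F$. Conditioning on the first reset or stop gives
$$\Pi_{\gamma,h}(s,t)=\sum_{j\ge1}(1-\gamma-h)^{j-1}\Big(\gamma\,\mathbb P_{x_s}(S_j=t)+h\,\mathbb E_{x_s}\Pi_{\gamma,h}(S_j,t)\Big).$$
We differentiate at $h=0$ and use the identity
$$\sum_{j\ge1}(j-1)(1-\gamma)^{j-2}\gamma\,\mathbb P_{x_s}(S_j=t)=\sum_{j\ge1}(1-\gamma)^{j-1}\,\mathbb Ef(b_j).$$
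The result is
$$\partial_h\Pi_{\gamma,h}(s,t)\big|_{h=0}=\sum_{j\ge1}(1-\gamma)^{j-1}\,\mathbb E\big[f(x_{S_j})-f(b_j)\big].$$

By Lemma 4, the rows of $\Pi_{\gamma,h}$ and $\Pi_\gamma$ are $(2H^C\gamma^{\theta-1}h+o(h))$-close. Fact 1 now gives $|F'(\gamma)|\le4nH^C\gamma^{\theta-1}$. Integrating, we get $|F(\gamma_0)-F(\beta)|\le H^C\gamma_0^\theta$, uniformly in $\beta$.

Let $\beta\to0$. Then $F(\gamma_0)\to v(\Pi_{\gamma_0})$. The number $F(\beta)$ is an Abel mean of the expected rewards of $\mathcal M$. Their Cesàro means converge to $v(\mathcal M)$ by Theorem 1, and hence so does $F(\beta)$. ∎

### Proof of Lemma 1

Take $N=\lceil16KT/(p\xi^2)\rceil$. Since $1/\gamma\le(H/\varepsilon)^C$, (1) shows that $N\le(H/\varepsilon)^C$.

Zero entries are estimated as zero, so assume $\Pi_\gamma(s,t)\ge q$. Define
$$U_j=\sum_{i=1}^j\gamma(1-\gamma)^{i-1}w_i(t)+(1-\gamma)^j\sum_{(x,w)}w\,f(x),$$
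where the last sum is over the weighted population after round $j$. Then $U_0=\Pi_\gamma(s,t)$.

Put $g(x)=\gamma\mathbf 1\{\mathsf{obs}(x)=t\}+(1-\gamma)f(x)$. In passing from $U_j$ to $U_{j+1}$, the sum of $wf(x)$ over the old population is replaced by the sum of $wg(x)$ over the new one. Since $f(x)$ is the mean of $g$ at a successor of $x$, $U$ is a martingale.

Let $Y$ be one of the $N$ successors drawn for a given observation. Every possible observation of $Y$ has probability at least $p$, and $g$ also satisfies (6). Hence $g(Y)\le(2K/p)\,\mathbb Eg(Y)$, and so $\operatorname{Var}g(Y)\le(2K/p)(\mathbb Eg(Y))^2$. The draws are conditionally independent. The expected contributions of the observations are nonnegative and sum to at most $U_j$. Thus
$$\operatorname{Var}(U_{j+1}\mid\text{past})\le\frac{2K}{pN}\,U_j^2.$$

It follows that $\operatorname{Var}U_T\le(e^{\xi^2/8}-1)U_0^2\le\xi^2U_0^2/4$. By Chebyshev's inequality, $|U_T-U_0|\le\xi U_0$ with probability at least $3/4$. The total weight is always 1, so the estimate differs from $U_T$ by at most $(1-\gamma)^T\le\xi q\le\xi U_0$. ∎

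### Proof of Theorem 4

Suppose that $\mathsf{EXPLORE}$ succeeds. By Lemma 1 and Hoeffding's inequality, all medians have relative error at most $2\xi$ with probability at least $1-\delta/2$. The normalized rows are then $5\xi$-close to those of $\Pi_\gamma$. By Fact 1 and Theorem 3, the error is at most $10n\xi+\varepsilon/2=\varepsilon$. Each repetition of step 2 uses at most $n^2TN$ simulation steps, which gives the stated cost. ∎

## D Proofs of Section 6

In all constructions, the hidden state is the whole history. So it suffices to specify the law of the next observation after each history.

**Lemma 5.** *Let $\mathcal M_0$ and $\mathcal M_z$, for $z\in\mathcal Z$, have the same observation graph and rewards. Suppose that $\mathcal M_z$ differs from $\mathcal M_0$ only in the steps from a set $X_z$ of histories, and that $|v(\mathcal M_z)-v(\mathcal M_0)|>2\varepsilon$. If every history lies in at most $\mu$ of the sets $X_z$, then any $(\varepsilon,1/3)$-PAC algorithm makes at least $|\mathcal Z|/(3\mu)$ steps on $\mathcal M_0$ in expectation.*

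*Proof.* Couple the executions on $\mathcal M_0$ and $\mathcal M_z$ until the first step from $X_z$. No output is correct for both systems, so such a step occurs with probability at least $1/3$. Sum over $z$. ∎

A coin of *bias* $\eta$ has probabilities $(1\pm\eta)/2$. Put $\eta_j=\min(\varphi_j,1)/2$. Two coins with biases in $[0,\eta_j]$ are $\varphi_j$-close, and their probabilities are at least $1/4$. Hence we keep memory $\varphi$ if, at each observation, the bias lies in $[0,\eta_j]$ and depends only on the last $j$ steps. Here $j$ may depend on the observation.

A *race of height $h$* uses a fair coin to choose one of two ladders, called $+$ and $-$, each with $h$ rungs. Passing all rungs leads to an absorbing observation, with reward 1 for $+$ and reward 0 for $-$. Failing at any rung ends the race. A ladder has *boost* $B$ if each rung is passed with probability $B^{1/h}/2$. With boosts $(B_+,B_-)$, the race absorbs at $\pm$ with probability $\pi B_\pm$, where $\pi=2^{-h-1}$. All other rewards are 0.

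### Proof of Theorem 5

**Part 1.** Put $h=\lfloor n/5\rfloor$, $B=(1+\eta_n)^h$ and $\ell=\lfloor\log_2B\rfloor-2$. Then $\ell=\Theta(n^{1-\alpha})$.

The chain repeats rounds until it is absorbed. A round shows $\ell$ fair bits and then runs a race. This takes at most $n$ observations and $n$ steps. In $\mathcal M_0$ all boosts are 1, so the value is $1/2$.

For $z\in\{0,1\}^\ell$, let $\mathcal M_z$ have $B_+=B$ in the rounds whose bits equal $z$. The mean boost of the $+$ ladder is $1+2^{-\ell}(B-1)\ge4$, so $v(\mathcal M_z)\ge4/5$. Lemma 5 with $\mu=1$ gives $2^\ell/3$ steps.

**Part 2.** Put $h=\lfloor n/2\rfloor-1$, and let $k$ be largest with $\eta_{k+1}h\ge5\varepsilon$. Then $k=\Theta((n/\varepsilon)^{1/\alpha})$.

The initial observation has two looping actions, 0 and 1. A third action leads to position $h$ of a random walk on $\{0,\dots,2h\}$. The ends of the walk are absorbing, and only $2h$ has reward 1. At the other positions the actions are 0 and 1, and a coin decides the move. In $\mathcal M_0$ the coin is fair, so the value is $1/2$.

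For $z\in\{0,1\}^k$, let the coin of $\mathcal M_z$ have upward bias $\eta=\eta_{k+1}$ whenever the preceding $k$ binary actions form a cyclic shift of $z$. Consider the strategy that types $z$, enters the walk, and keeps repeating $z$. It wins with probability
$$\frac1{1+\big(\frac{1-\eta}{1+\eta}\big)^h}\ \ge\ \frac12+\frac12\tanh(\eta h)\ >\ \frac12+2\varepsilon.$$
Lemma 5 with $\mu=k$ gives $2^k/(3k)$ steps.

**Part 3.** Put $h=\lfloor n/5\rfloor$ and $B=(1+\eta_{2n})^h/2$. Let $R$ be the largest power of two with $R^2\le B/20$, and let $k$ be largest with $\eta_{kn}\ge2/R$. Each of $B$, $R$ and $k$ is $\exp(\Theta(n^{1-\alpha}))$, and $2\pi B\le(3/4)^h$.

The system repeats the following round, which takes at most $n$ observations and $n$ steps.

1. The strategy types a number $c\in\{-R,\dots,R-1\}$ in binary, followed by one *key bit*.
2. A coin $\zeta=\pm1$ is tossed and shown.
3. A race is run.

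The *due value* $e$ of a round is the number $c+\zeta$ of the preceding round if $|c+\zeta|<R$. Otherwise, and in the first round, it is 0. The boosts are
$$(B_+,B_-)=\begin{cases}(1,2B)&\text{if }c\ne e,\\(B,1)&\text{if }c=e\text{ and }c+\zeta=R,\\(1,B)&\text{if }c=e\text{ and }c+\zeta=-R,\\(1,1)&\text{otherwise.}\end{cases}$$
They depend only on the last $2n$ steps. In $\mathcal M_0$ the coin $\zeta$ is fair. For $z\in\{0,1\}^k$, it has bias $2/R$ towards $+1$ in $\mathcal M_z$ whenever the last $k$ key bits form a cyclic shift of $z$. This depends only on the last $kn$ steps. So all these systems have memory $\varphi$.

*The value of $\mathcal M_0$.* Fix a strategy and put $\lambda=\pi(B-1)$. Let $Y_i=\pm1$ if the play was absorbed at $\pm$ before round $i$. Otherwise let $Y_i=\lambda e/R$, where $e$ is the due value of round $i$. Given $c$ and $\zeta$ in this round, let $e'$ be the next due value, and let $\chi$ be the probability of absorption in the race. The conditional mean of $Y_{i+1}$ is at most
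$$\pi(B_+-B_-)+\lambda e'/R+\lambda\chi.$$
If $c=e$, the first two terms sum to $\lambda(e+\zeta)/R$, which has mean $Y_i$. If $c\ne e$, they sum to at most $-2\lambda+\lambda\le Y_i$.

The terms $\chi$ have expected sum at most 1, so $\mathbb EY_i\le\lambda$ for all $i$. Absorption is almost sure. Hence $v(\mathcal M_0)\le(1+\lambda)/2=1/2+o(1)$.

*The value of $\mathcal M_z$.* Always type $c=e$, and repeat $z$ in the key bits. Ignoring absorption, the due value is a random walk that restarts from 0 on hitting $\pm R$. Call each such passage a *game*. From round $k$ on, the walk has drift $2/R$, so a game ends within $R^2$ rounds in expectation from any position.

The probability of absorption during the first $k$ rounds and the game then in progress is at most $(k+R^2)(3/4)^h=o(1)$. The later games are independent and identically distributed. Each ends at $+R$ with probability at least $1/(1+e^{-4})>0.98$. For large $n$, one game therefore absorbs

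- at $+$ with probability at least $(0.98-2\pi R^2)\pi B\ge0.97\,\pi B$;
- at $-$ with probability at most $\pi R^2+0.02\,\pi B\le0.07\,\pi B$.

So $v(\mathcal M_z)\ge0.9$ for large $n$. Lemma 5 with $\mu=k$ gives $2^k/(3k)$ steps. ∎

### Proof of Theorem 6

We use Theorem 1 of [6] with the exponent $1/\alpha>2$. It provides a finite alphabet and a map $g$ from infinite pasts to distributions of the next symbol, with three properties.

- All probabilities are bounded below by a positive constant.
- We have $\sum_j\mathrm{var}_j^{1/\alpha}<\infty$, where $\mathrm{var}_j$ is the supremum of $\|g(\omega)-g(\omega')\|_1$ over pasts that agree in their last $j$ symbols.
- Two distinct stationary laws have $g$ as their conditional law given the past.

As $\mathrm{var}_j$ is nonincreasing, it is $O(j^{-\alpha})$. By the lower bound on the probabilities, pasts that agree in their last $j$ symbols give $\kappa(j+1)^{-\alpha}$-close laws, for some $\kappa$.

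The two stationary laws give different probabilities to some block $u$, say of length $m$. By the ergodic theorem, under either law the frequency of $u$ in the future almost surely exists and equals its frequency in the past. Its mean is the probability of $u$. So there are pasts $\omega,\omega'$ from which the future frequency of $u$ is almost surely equal to constants $F\ne F'$, respectively. Every finite continuation $w$ has positive probability, so the same holds from $\omega w$ and $\omega'w$.

Let the hidden states be the finite sequences $w$ that begin with $u$, and start in $u$. The observation consists of the last $m$ symbols, and has reward 1 exactly when it equals $u$. In $\mathcal M$, the next symbol has law $g(\omega w)$. In $\mathcal M_T$, it has law $g(\omega w)$ if $|w|<m+T$, and law $g(\omega'w)$ otherwise. All these chains have the same $n$ and $p$, and memory $\kappa(j+1)^{-\alpha}$. Their values are $v(\mathcal M)=F$ and $v(\mathcal M_T)=F'$.

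Take $\varepsilon<|F-F'|/2$, and suppose that an algorithm is $(\varepsilon,\delta)$-PAC with $\delta<1/2$. For some $T$, with probability greater than $1/2$ it halts on $\mathcal M$ within $T$ steps and returns a number within $\varepsilon$ of $F$. It does the same on $\mathcal M_T$, where this answer is wrong. ∎
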